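\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\Aut}{\operatorname{Aut}}
\newcommand{\Alt}{\operatorname{Alt}}

\title{Characteristic-free Nullstellensatz certificates for graphs whose orbits
are determined by refinement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Drecun's Nullstellensatz certificates for the automorphism group of an
$n$-vertex graph are written over a field of characteristic greater than $n$,
because they count neighbors. We ask whether a certificate has to count at all.
Suppose that $k$-variable counting logic determines the vertex orbits of a graph
after any set of vertices has been individualized. We prove that the graph then
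has a certificate with integer coefficients, valid over every field, of size
$\exp(O((k+\log n)^2\log^6 n))$. This is quasipolynomial for asymmetric graphs
with a search tree of quasipolynomial size, for graphs identified by color
refinement, and for graphs excluding a fixed minor. The proof also shows that a
graph in which color refinement separates all vertices is defined by a
first-order sentence with $O(\log^7 n)$ variables and no counting quantifiers.
\end{abstract}

\section{Introduction}

The \emph{automorphism group} $\Aut(G)$ of a graph $G$ consists of the
adjacency-preserving permutations of its vertices, and $G$ is \emph{asymmetric}
if this group is trivial. In practice the group is computed by
individualization-refinement \cite{MP}. The basic operation, \emph{color
refinement}, separates two vertices when they have different numbers of
neighbors in some cell. It has the power of two-variable first-order logic with
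counting quantifiers, and $k$ variables correspond to the $(k-1)$-dimensional
Weisfeiler--Leman algorithm \cite{CFI}. In general, counting is expensive to do
without: a sentence with no counting quantifiers needs $r+1$ variables to tell a
clique of order $r$ from a clique of order $r+1$.

Drecun \cite{Drecun} recently turned an individualization-refinement search into
an algebraic proof that given automorphisms generate $\Aut(G)$. The proof system
derives members of a polynomial ideal and has a Substitution rule for exploiting
symmetry. Berkholz and Grohe \cite{BG} had earlier simulated refinement
algebraically in characteristic zero. Drecun's construction divides by
differences of cardinalities, so it works over $\mathbb{F}_p$ with $p$ greater
than the number $n$ of vertices, and constructions over $\mathbb{F}_2$ are
proposed as further work. The obstacle is the pigeonhole principle. In fixed
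characteristic $p$, refuting a bijection between two sets whose sizes differ by
a large power of $p$ can require large degree \cite{BR}; see \cite{Riis} for
recent linear bounds for such uniform systems.

We ask whether counting can be removed altogether, so that one small certificate
is valid over all fields. The closest earlier result is due to Tor\'an and
W\"orz \cite{TW}, who obtain resolution refutations of graph isomorphism of size
$n^{O(K)}$ when $K$ variables suffice \emph{without} counting. The general bounds
on this number of variables are linear, such as $n/2+3$ for graphs without twins
\cite{PV}, and some asymmetric graphs need linearly many variables even with
counting \cite{DK}. We know of no earlier sublinear bound that covers all graphs
in which color refinement separates all vertices, although their search tree is
a single node.

In this paper we remove counting at quasipolynomial cost whenever refinement of
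polylogarithmic dimension determines the orbits. Let $\kappa(G)$ be the least
$k\ge2$ such that $k$-variable counting logic determines the vertex orbits of $G$
after any set of vertices has been individualized. We construct a certificate
with integer coefficients of size $\exp(O((\kappa(G)+\log n)^2\log^6 n))$
(Theorem~\ref{thm:main}). If the unpruned search tree has $L$ leaves, then
$\kappa(G)\le\log_2L+3$. For asymmetric graphs, where nothing is pruned, every
certificate of \cite{Drecun} can therefore be replaced by a characteristic-free
one with quasipolynomial overhead. We also show that if $k$-variable counting
logic separates all vertices of $G$, then $O((k+\log n)^2\log^5n)$ variables do
so without counting (Corollary~\ref{cor:logic}). Our bound says nothing useful
about graphs with large $\kappa(G)$, even if pruning makes their search tree
small.

The idea is that a failure to count is always witnessed by a large set of
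indistinguishable vertices. If this set is chosen to affect as few vertices as
possible, then its members cannot be distinguished even with counting. They are
then permuted by actual automorphisms, and the pigeonhole principle can be proved
by symmetry, as in the work of Krishnamurthy \cite{Kri} and Urquhart \cite{Urq}.
The picture of dimensions and generic sequences comes from model theory, in
particular from Cherlin and Lachlan \cite{CL}. The main tool is an analogue of
Babai's Unaffected Stabilizer Theorem \cite{Babai} in which the permutation
group is replaced by a pebble game strategy.

\section{Certificates and systems of partial automorphisms}

In this section we recall the certificates and the search tree of
\cite{Drecun}. We then define $\kappa(G)$ combinatorially and bound it in terms
of the search tree. Throughout, $G$ is a simple graph on $V=\{0,\dots,n-1\}$,
where $n\ge2$, with adjacency matrix $A$.

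\subsection{Background}

Let $X=(x_{u,v})$ be an $n\times n$ matrix of variables. The set
$\mathcal{A}(G)$ consists of the following polynomials:
\begin{itemize}
\item $\operatorname{Bin}_{u,v}=x_{u,v}^2-x_{u,v}$;
\item the products of two distinct variables in a row or in a column
  ($\operatorname{RowNZ}$ and $\operatorname{ColNZ}$);
\item $\operatorname{RowS}_u=\sum_vx_{u,v}-1$ and
  $\operatorname{ColS}_v=\sum_ux_{u,v}-1$;
\item $\operatorname{Iso}_{u,v}=(AX-XA)_{u,v}$;
\item $\operatorname{ExIso}_a=\prod_ux_{u,a(u)}$ for $a\in\Aut(G)$.
\end{itemize}
This is the set that \cite{Drecun} associates with any generating set of
$\Aut(G)$. A \emph{certificate} is a derivation of $1$ by three rules. The
Tautology rule introduces a member of $\mathcal{A}(G)$. The Ideal rule derives
$\sum g_ip_i$ from earlier lines $p_i$, for arbitrary polynomials $g_i$. The
Substitution rule applies to an earlier line a substitution of variables that
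maps $\mathcal{A}(G)$ into itself. We only use the substitutions
$x_{u,v}\mapsto x_{a(u),v}$ with $a\in\Aut(G)$, which are allowed by
\cite[Theorem~5]{Drecun}.

We call a certificate \emph{integral} if it is a derivation in $\mathbb{Z}[X]$.
An integral certificate is a certificate over every field. Its \emph{size} is
its length in bits, with all polynomials written as sums of monomials.

Each node of the \emph{search tree} carries a partition mapping $\mu$, which
assigns pairwise disjoint sets $\mu(C)\subseteq V$ to the cells $C$ of a
partition of $V$. The search starts from $V\mapsto V$ and applies splits
exhaustively at each node. A \emph{split} by a cell $W$ divides each cell $C$
according to the number of neighbors in $W$, and assigns to each part those
vertices of $\mu(C)$ that have the same number of neighbors in $\mu(W)$. The
node is a leaf if $|C|\ne|\mu(C)|$ for some cell. Otherwise it is a leaf exactly
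when all cells are singletons, and then $\mu$ is an automorphism
\cite[Lemma~2]{Drecun}. At an inner node, a non-singleton cell $U$ and a vertex
$b\in\mu(U)$ are selected. There is one child for each $a\in U$, in which
$\{a\}\mapsto\{b\}$ is split off. The algorithm prunes this tree using
nontrivial automorphisms.

\subsection{Systems}

A \emph{partial automorphism} is an isomorphism between two induced subgraphs
of $G$, regarded as a set of pairs. Let $\Gamma$ be a nonempty set of partial
automorphisms closed under restriction, inversion and composition, and call the
domains of its members \emph{admissible}. We say that $\Gamma$ is a
\emph{system} if each member extends, within $\Gamma$, to every admissible
superset of its domain. It is a \emph{$K$-system} if the admissible sets are the
sets of at most $K$ vertices.

Tuples are concatenated by juxtaposition, and a set occurring in a tuple is
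listed in some fixed order. We write $\bar a\equiv\bar b$ if a member of
$\Gamma$ maps $\bar a$ to $\bar b$. The system \emph{fixes} a vertex $z$ if $z$
is equivalent only to itself. For admissible $\bar a\bar c$, the \emph{type} of
$\bar c$ over $\bar a$ is the set $\{\bar d\mid\bar a\bar c\equiv\bar a\bar d\}$.
If $\bar a\equiv\bar b$, its \emph{conjugate} along $\bar a\mapsto\bar b$ is
$\{\bar d\mid\bar a\bar c\equiv\bar b\bar d\}$. Conjugation is a bijection from
the types over $\bar a$ to the types over $\bar b$.

The type of a single vertex is \emph{balanced} if all of its conjugates have the
same cardinality. A system is \emph{$k$-counting} if all sets of at most $k$
vertices are admissible and the type of every vertex over fewer than $k$
vertices is balanced.

\begin{example}\label{ex:cliques}
Let $G$ be the disjoint union of cliques of orders $r$ and $r+1$, where
$r\ge K\ge2$. The partial automorphisms with at most $K$ pairs form a
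$K$-system. The neighborhood of a vertex $a$ is a type over $a$, and it has
conjugates of sizes $r-1$ and $r$. The system is therefore not $2$-counting.
\end{example}

By the standard pebble game characterizations \cite{CFI,PV}, the largest
$K$-system is equivalence in $K$-variable first-order logic, and the largest
$k$-counting $k$-system is equivalence in $k$-variable counting logic. The
parameter from the introduction can thus be defined as follows: $\kappa(G)$ is
the least $k\ge2$ such that, whenever $u\equiv v$ in a $k$-counting system
$\Gamma$, some automorphism of $G$ maps $u$ to $v$ and fixes every vertex fixed
by $\Gamma$.

The next proof uses the halving argument of Ben-Sasson and Wigderson \cite{BW}
for tree-like resolution.

\begin{lemma}\label{lem:tree}
If the unpruned search tree of $G$ has $L$ leaves, then
$\kappa(G)\le\log_2L+3$.
\end{lemma}
\begin{proof}
Let $k=\lfloor\log_2L\rfloor+3$, and let $u\equiv v$ in a $k$-counting system
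$\Gamma$. Say that a map $f\in\Gamma$ with at most $k-2$ pairs \emph{respects}
$\mu$ if $b\in\mu(C)$ whenever $a\in C$ and $f\cup\{(a,b)\}\in\Gamma$. Since the
sets $\mu(C)$ are disjoint, each cell $C$ is then a union of types over the
domain of $f$, and $\mu(C)$ is the union of their conjugates along $f$. Hence
$|C|=|\mu(C)|$. Comparing types along $f\cup\{(a,b)\}$ shows likewise that $a$
has as many neighbors in a cell $W$ as $b$ has in $\mu(W)$. So $f$ still
respects the mapping after a split.

We walk down from the root, starting with $f=\{(u,v)\}$. At an inner node with
selected $U$ and $b$, the set $\{a\mid f\cup\{(a,b)\}\in\Gamma\}$ is a type
contained in $U$. If it is a singleton $\{a\}$, then its conjugate is $\{b\}$, so
$f$ respects the mapping of the child $a$, and we move there. Otherwise it
contains a vertex $a$ whose subtree has at most half of the current leaves. We
move to that child and add $(a,b)$ to $f$. This happens at most $\log_2L$ times,
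so $f$ never has more than $k-2$ pairs.

At the leaf we reach, all cells have the same size as their images, so $\mu$ is
an automorphism. As $f$ respects it, it maps $u$ to $v$ and fixes the vertices
fixed by $\Gamma$.
\end{proof}

\section{The structure of systems that do not count}

In this section we show that a sufficiently large system which fails to count
contains a nontrivial system which does count. We first introduce supports, then
the witnesses to a failure of counting, and finally the subsystem that such a
witness defines.

\subsection{Notation and definitions}

Fix $k\ge2$ and put
\begin{gather*}
\lambda=\lceil\log_2n\rceil+3,\qquad m_0=5\lambda^2,\qquad s=k\lambda,\qquad
m=m_0+5s,\\
\ell=3m\lambda,\qquad K=2\ell^2\lambda=450\lambda^5(k+\lambda)^2.
\end{gather*}
In particular, $\lambda\ge4$ and $2^\lambda>n$.

A set $J\subseteq V$ is \emph{free over} $\bar a$ if every even permutation of
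$J$ is induced by a member of $\Gamma$ that fixes $\bar a$. It is \emph{free} if
it is free over the empty tuple. We write $F(J)$ for the set of vertices over
which $J$ is free. A set $S\subseteq J$ \emph{supports} $\bar a$ if
$J\setminus S$ is free over $\bar aS$. All these notions are preserved by the
members of $\Gamma$.

\begin{lemma}\label{lem:support}
In an $N$-system on at most $n$ vertices, let $J$ be free over $\bar p$, with
$|J|\ge4\lambda$ and $|\bar pJ|<N$. For every vertex $a$, the tuple $\bar pa$ has
a support $S_{\bar p}(a)$ of size less than $\lambda$ which is contained in each
of its supports of size at most $2\lambda$.
\end{lemma}
\begin{proof}
We use the following case of \cite[Theorem~5.2A]{DM}: if $|J|\ge10$ and
$1\le r\le|J|/4$, then a subgroup of $\Alt(J)$ of index less than
$\binom{|J|}{r}$ contains $\Alt(J\setminus S)$ for some $S$ with $|S|<r$.

The group $\Alt(J)$ acts by conjugation on the types of vertices over $\bar pJ$.
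A set $S$ supports $\bar pa$ exactly when $\Alt(J\setminus S)$ fixes the type of
$a$. There are at most $n<\binom{|J|}{\lambda}$ types, so a smallest support $S$
has size less than $\lambda$. If $T$ is a support of size at most $2\lambda$,
then $J\setminus S$ and $J\setminus T$ share at least three points, and their
alternating groups generate $\Alt(J\setminus(S\cap T))$. Thus $S\cap T$ is a
support, and $S\subseteq T$.
\end{proof}

For permutation groups, the next lemma is a weak form of the Unaffected
Stabilizer Theorem \cite{Babai}, of which Pyber \cite{Pyber} gave a version
independent of the classification of finite simple groups. Both proofs use the
normal structure of the group. The members of a system need not extend to
permutations, so we need a different argument.

\begin{lemma}\label{lem:joint}
In an $N$-system on at most $n$ vertices, let $J$ be a free set with
$|J|\ge m_0$ which is free over each of the vertices $z_1,\dots,z_r$. If
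$N\ge|J|+r+2\lambda+1$, then $J$ is free over the tuple $z_1\dots z_r$.
\end{lemma}

The proof assigns to a counterexample a positive integer weight of at most
$n^2$, and shows that the weight can always be halved. It is given in full in
Appendix~\ref{app:joint}.

\subsection{Frames}

A \emph{frame} over a tuple $\bar p$ is a graph $H$ with $V(H)\subseteq V$, not
necessarily a subgraph of $G$, with the following properties.
\begin{itemize}
\item[(F1)] For each $1\le j\le m+1$, the ordered $j$-cliques of $H$ form one
  type over $\bar p$.
\item[(F2)] Every vertex of $H$ is non-adjacent to fewer than $\lambda$ members
  of any clique of $H$. Here a vertex counts as non-adjacent to itself.
\item[(F3)] Some conjugate of $H$ has a different clique number.
\end{itemize}
A conjugate of $H$ is obtained by conjugating its vertex type and its edge type
along the same map. By (F1), every $m$-clique of a frame is free over $\bar p$.
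In Example~\ref{ex:cliques}, the clique on the neighborhood of $a$ is a frame
over $a$.

\begin{lemma}\label{lem:frame}
In any system, let $D_0$ be an unbalanced type over $\bar a$, where
$|\bar a|\le m$. Suppose that any $\ell$ or fewer vertices from $\bar a$ and
$D_0$ form an admissible set, and that the same holds for all conjugates. Then
there is a frame $H$ with $V(H)\subseteq D_0$ over a tuple $\bar e$ that extends
$\bar a$ by vertices of $D_0$ and has length at most $2m\lambda$.
\end{lemma}
\begin{proof}
If $D$ is an unbalanced type over $\bar e$, then one of the types over
$\bar e\bar f$ into which it splits is unbalanced, because their conjugates
partition the conjugate of $D$. Start with $\bar e=\bar a$ and $D=D_0$. While
some tuple $\bar f$ of at most $2m$ vertices of $D$ gives two unbalanced types
inside $D$, append $\bar f$ to $\bar e$ and replace $D$ by the smaller one. Each
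step at least halves $|D|$, so there are fewer than $\lambda$ steps, and at the
end $|\bar e|\le2m\lambda\le\ell-4m$. The maps fixing $\bar e$ induce a
$4m$-system on $D$.

Now every tuple $\bar f$ of at most $2m$ vertices of $D$ determines exactly one
unbalanced type over $\bar e\bar f$ inside $D$. Call its members \emph{generic
over} $\bar f$. They do not occur in $\bar f$, since the type of a parameter is
balanced. By uniqueness, they are generic over every subtuple of $\bar f$, and
maps fixing $\bar e$ preserve genericity. Call a sequence \emph{generic} if each
term is generic over its predecessors. By induction, the generic sequences of
any given length $j\le m+1$ form one type over $\bar e$.

(1) \emph{Rearranging a generic sequence of length at most $m+1$ keeps it
generic.} It suffices to exchange two consecutive terms, preceded by a generic
sequence $\bar f$. Let $Q$ be the set of vertices generic over $\bar f$, and for
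$u,v\in Q$ draw an arc $u\to v$ if $v$ is generic over $\bar fu$. The arcs form
one type over $\bar e\bar f$, so either all arcs are reversible or none is.
Suppose none is. Then every nonempty $W\subseteq Q$ has a vertex with fewer than
$|W|/2$ out-neighbors in $W$. Passing repeatedly to these out-neighbors, we find
at most $\lambda$ vertices of $Q$ with no common out-neighbor. But a vertex
generic over $\bar f$ and these vertices is a common out-neighbor. Hence all
arcs are reversible, as required.

Let $H$ be the graph on $D$ whose edges are the generic pairs.

(2) \emph{Property} (F1). Generic sequences are cliques. For the converse we use
induction. Let $\bar u$ be generic of length at most $m$, and let $v$ be adjacent
to all of its terms. Choose $w_1,\dots,w_{m_0}$, each generic over $\bar uv$ and
the preceding $w_i$. For each $i$ the sequence $u_iv\bar w$ is generic. By (1),
the set $\{v,w_1,\dots,w_{m_0}\}$ is free over $u_i$ in the induced
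$4m$-system. By Lemma~\ref{lem:joint} it is free over $\bar u$. So $v$ has the
same type over $\bar e\bar u$ as $w_1$, and $\bar uv$ is generic.

(3) \emph{Property} (F2). Suppose that $v$ is non-adjacent to all members of a
$\lambda$-clique $\bar u$. Choose $w_1,\dots,w_\lambda$ as in (2). Every
permutation of the clique $\bar u\bar w$ is induced by a map fixing $\bar e$.
Extending these maps to $v$ produces $\binom{2\lambda}{\lambda}>n$ vertices with
different neighborhoods in this clique, which is impossible.

(4) \emph{Property} (F3). Let $D'$ be a conjugate of $D$ with $|D'|\ne|D|$, and
let $H'$ be the corresponding conjugate of $H$. Pulling tuples back to $D$ shows
that $H'$ also satisfies (F1) and (F2). For $1\le j<\lambda$, let $c_j$ be the
number of vertices of $H$ that are non-adjacent to all members of a $j$-clique
$\bar u$. These vertices form a union of non-generic, hence balanced, types over
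$\bar e\bar u$. So $c_j$ is the same for all $j$-cliques of $H$ and of $H'$.
Every vertex is non-adjacent to some member of a maximum clique. If $\omega$ is
the clique number of $H$, then inclusion-exclusion and (F2) give
\[
|D|=\sum_{j=1}^{\lambda-1}(-1)^{j+1}\binom{\omega}{j}c_j .
\]
The same formula expresses $|D'|$ through the clique number of $H'$, so the two
clique numbers differ.
\end{proof}

\subsection{The local system of a free set}

Let $\Gamma$ be a $K$-system and let $J$ be a free set of size $m$. We construct
a subsystem that permutes $J$ and fixes $F(J)$. The members of $\Gamma$ used in
this subsection have at most $m+\ell^2\lambda+5\ell<K$ pairs, so all extensions
that we take exist.

A \emph{$J$-map} is a member of $\Gamma$ that induces an even permutation of
$J$. We write $\bar a\approx\bar b$ if a $J$-map sends $\bar a$ to $\bar b$. Let
$S(a)$ be the support given by Lemma~\ref{lem:support} for empty $\bar p$, and
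let $S(\bar a)=\bigcup_iS(a_i)$. Thus $S(a)=\{a\}$ for $a\in J$, and $F(J)$ is
the set of vertices with empty support. A $J$-map $g$ satisfies
$S(g\bar a)=gS(\bar a)$. Applying Lemma~\ref{lem:joint} to $J\setminus T$ and
the vertices of $\bar aT$ gives the following fact.
\begin{itemize}
\item[(M)] Let $S(\bar a)\subseteq T\subseteq J$, with $|T|\le2s$ and
  $|\bar a|\le\ell^2\lambda+2\ell$. Every even permutation of $J$ that fixes $T$
  pointwise is induced by a $J$-map that fixes $\bar a$.
\end{itemize}

We ignore repeated entries of tuples. A tuple $\bar a$ is \emph{small} if
$|\bar a|\le\ell$ and $|S(\bar a)|\le s$. All tuples of length at most $k$ are
small. Two tuples $\bar a$ and $\bar b$ are \emph{apart} if
$S(\bar a)\cap S(\bar b)=\emptyset$. For small $\bar a$ and $\bar b$ define
\[
\bar a\sim\bar b\iff\bar a\bar z\approx\bar b\bar z
\text{ for every small $\bar z$ apart from both $\bar a$ and $\bar b$.}
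\]

\begin{lemma}\label{lem:local}
The relation $\sim$ has the following properties.
\begin{itemize}
\item[(a)] If $\bar a\sim\bar b$ and $\bar a\bar b\approx\bar a'\bar b'$, then
  $\bar a'\sim\bar b'$.
\item[(b)] For all small $\bar a$ and $\bar b$ there is a tuple
  $\bar a^*\sim\bar a$ apart from both.
\item[(c)] The maps $\bar a\mapsto\bar b$ with $\bar a\sim\bar b$ form a system
  $\Delta_J\subseteq\Gamma$ whose admissible sets are the small ones. It fixes
  every vertex of $F(J)$, and all vertices of $J$ are equivalent in it.
\end{itemize}
\end{lemma}
\begin{proof}
Part (a) follows by pulling a test tuple $\bar z$ back along the $J$-map.

Next, let $T\subseteq J$ be any set of size $s$ disjoint from $S(\bar a\bar b)$.
By (M), every test tuple can be moved by a $J$-map fixing $\bar a\bar b$ to one
with support in $T$. To verify $\bar a\sim\bar b$, it therefore suffices to use
test tuples with support in $T$. Since one set $T$ can avoid the supports of
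three small tuples, $\sim$ is an equivalence relation and passes to subtuples.

(b) Fix a set $T\subseteq J$ of size $s$ disjoint from $S(\bar a)$, and call a
small tuple with support in $T$ a \emph{test}. Start with an empty tuple
$\bar w$ and with the type $Q$ of $\bar a$ over $J$. While $Q$ splits over
$J\bar w\bar z$ for some test $\bar z$, append $\bar z$ to $\bar w$ and replace
$Q$ by a smallest part. Initially $|Q|\le n^\ell$, so there are at most
$\ell\lambda$ steps, and $|\bar w|\le\ell^2\lambda$. The final type $Q$ over
$J\bar w$ is split by no test. This property is preserved by conjugation along
maps fixing $J$ pointwise, so we may assume that $\bar a\in Q$.

Choose an even permutation $\pi$ of $J$ that fixes $T$ pointwise and moves
$S(\bar a)$ to a set disjoint from $S(\bar a\bar b)$. By (M), it is induced by a
$J$-map $g$ fixing $\bar w$. Extend $g$ to $\bar a$ and put
$\bar a^*=g\bar a$. Given a test $\bar z$, (M) also provides a $J$-map $h$ that
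induces $\pi$ and fixes $\bar w\bar z$. Extend $h$ so that $\bar a^*$ is in its
range. The map $h^{-1}g$ fixes $J\bar w$, so $h^{-1}\bar a^*\in Q$. Since
$\bar z$ does not split $Q$, we obtain
\[
\bar a\bar z\approx(h^{-1}\bar a^*)\bar z\approx\bar a^*\bar z .
\]
The set $T$ is disjoint from $S(\bar a\bar a^*)$, so $\bar a\sim\bar a^*$.

(c) We check the extension property. Let $\bar a\sim\bar b$ and let $\bar ac$ be
small. By (b), choose $\bar a^*c^*\sim\bar ac$ apart from $\bar ac$ and $\bar b$.
Some $J$-map fixes $\bar a^*c^*$ and sends $\bar a$ to $\bar b$. Extend it to
$c$, with image $d$. By (a), $\bar bd\sim\bar a^*c^*\sim\bar ac$.

If $z\in F(J)$ and $z\sim z'$, then $z$ is itself a test tuple, so $zz\approx z'z$
and $z'=z$. Any two vertices of $J$ are equivalent by (M).
\end{proof}

If $\Delta_J$ fails to count, we can find a free set that affects fewer vertices
than $J$ does. The new set is free in the original system $\Gamma$, so the value
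of $K$ does not decrease.

\begin{lemma}\label{lem:descent}
If $\Delta_J$ is not $k$-counting, then $\Gamma$ has a frame over at most $3\ell$
vertices with an $m$-clique $J_1$ such that $F(J_1)\supsetneq F(J)$.
\end{lemma}
\begin{proof}
We proceed in three steps.

(1) \emph{A frame of $\Delta_J$.} Let $D$ and $D'$ be conjugate types of
$\Delta_J$ over $\bar a$ and $\bar b$, with $|\bar a|<k$ and $|D|\ne|D'|$. The
sets $S(\bar ac)$ for $c\in D$ and $S(\bar bd)$ for $d\in D'$ all have the same
size $j\le s$. For $j$-subsets $S\supseteq S(\bar a)$ and $S'\supseteq S(\bar b)$
of $J$, put
\[
D_S=\{c\in D\mid S(\bar ac)=S\},\qquad
D'_{S'}=\{d\in D'\mid S(\bar bd)=S'\}.
\]
There are equally many choices for $S$ and for $S'$, so we may fix $S$ and $S'$
with $|D_S|\ne|D'_{S'}|$.

Extend $\bar a\mapsto\bar b$ within $\Delta_J$ to $S(\bar a)$, which is mapped
onto $S(\bar b)$. Then add any bijection from $S\setminus S(\bar a)$ to
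$S'\setminus S(\bar b)$. The result is still in $\Delta_J$. Indeed, given a test
tuple $\bar z$, take a $J$-map that fixes $\bar z$ and agrees with our map on
$\bar aS(\bar a)$. It sends $S\setminus S(\bar a)$ outside $S(\bar b\bar z)$, and
(M) lets us correct these images while fixing $\bar bS(\bar b)\bar z$.

The set $D_S$ is a union of types of $\Delta_J$ over $\bar aS$, and their
conjugates along this map partition $D'_{S'}$. One of them is therefore
unbalanced. Its members have supports inside the support of its parameters, and
the same holds for its conjugates. Lemma~\ref{lem:frame} thus applies to
$\Delta_J$. It gives a frame $H$ over a tuple $\bar e$ which lists all of $S$,
such that $\bar e$ and all vertices of $H$ have supports inside $S$. Let $H'$,
over $\bar e'$, be a conjugate in $\Delta_J$ with a different clique number.

(2) \emph{$H$ is also a frame of $\Gamma$.} Let $\bar y$ be an ordered
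$(m+1)$-clique of $H$. By Lemma~\ref{lem:local}(b), choose
$\bar q=\bar e^*\bar y^*\sim\bar e\bar y$ apart from $\bar e$ and $\bar e'$. Note
that $\bar q$ lists all of $S(\bar q)$. Put $\bar p=J\bar e\bar q$, so that
$|\bar p|\le3\ell$. For a tuple $\bar u$ of length $i\le m+1$,
\begin{equation}\label{eq:clique}
\bar u\text{ is a clique of }H\iff\bar e\bar u\sim\bar e^*y_1^*\dots y_i^*,
\end{equation}
and the same holds for $H'$ with $\bar e'$ in place of $\bar e$. By
Lemma~\ref{lem:local}(a), members of $\Gamma$ fixing $\bar p$ preserve condition
\eqref{eq:clique}.

Conversely, if $\bar u$ and $\bar u'$ are ordered $i$-cliques of $H$, then
$\bar e\bar u\sim\bar e\bar u'$, so some $J$-map fixes $\bar e\bar q$ and sends
$\bar u$ to $\bar u'$. It fixes $S\cup S(\bar q)$ pointwise. By (M), we may undo
its permutation of $J$ while fixing $\bar e\bar q\bar u'$. Hence the ordered
$i$-cliques form one type of $\Gamma$ over $\bar p$.

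Finally, since $\bar e\sim\bar e'$, some $J$-map fixes $\bar q$ and sends
$\bar e$ to $\bar e'$. By \eqref{eq:clique} and Lemma~\ref{lem:local}(a), the
conjugate of $H$ along this map is $H'$. So (F3) holds in $\Gamma$, and (F2) does
not depend on the system.

(3) \emph{The new free set.} Let $J_1$ be an $m$-clique of $H$. All orderings of
$J_1$ are related by $\sim$, so $J_1$ is free in $\Gamma$ over every vertex whose
support is disjoint from $S$. These vertices include $F(J)$ and the nonempty set
$J\setminus S$, which is disjoint from $F(J)$.
\end{proof}

We can now prove the main result of this section.

\begin{theorem}\label{thm:structure}
Let $\Gamma$ be a $K$-system on $G$ which is not $k$-counting. Then $\Gamma$ has
a frame $H$ over at most $3\ell$ vertices such that $\Delta_J$ is $k$-counting
for every $m$-clique $J$ of every conjugate of $H$.
\end{theorem}
\begin{proof}
Consider the frames of $\Gamma$ over at most $3\ell$ vertices. One exists by
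Lemma~\ref{lem:frame}, and their conjugates are again frames. Choose such a frame
$H$ and an $m$-clique $J_0$ of $H$ with $|F(J_0)|$ as large as possible.

Let $J$ be an $m$-clique of a conjugate of $H$, so that $J\equiv J_0$. If
$\Delta_J$ is not $k$-counting, Lemma~\ref{lem:descent} gives a frame over some
$\bar p_1$ with an $m$-clique $J_1$ such that $F(J_1)\supsetneq F(J)$. Extend the
map $J\mapsto J_0$ to $\bar p_1J_1$. The image $J_2$ of $J_1$ is an $m$-clique of
a conjugate frame. By extending this map or its inverse to one further vertex at
a time, we see that $F(J_2)\supsetneq F(J_0)$. This contradicts the choice of
$J_0$.
\end{proof}

\begin{corollary}\label{cor:logic}
If $k$-variable counting logic distinguishes all vertices of $G$ from each
other, then so does first-order logic with $K=O((k+\log n)^2\log^5n)$ variables
and no counting. In that case a $K$-variable sentence defines $G$ up to
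isomorphism. In particular, $O(\log^7n)$ variables suffice if color refinement
separates all vertices.
\end{corollary}
\begin{proof}
By assumption, every $k$-counting system fixes all vertices. No system
$\Delta_J$ does so. By Theorem~\ref{thm:structure}, the largest $K$-system is
therefore $k$-counting, and hence fixes all vertices. Thus each vertex $v$ is
defined by a $K$-variable formula $\varphi_v$. The required sentence says that
the formulas $\varphi_v$ partition the vertices into singletons, and it
specifies the adjacencies between them.
\end{proof}

The last bound cannot be replaced by $o(\log n)$. Color refinement separates all
vertices of almost every graph \cite{BES}, while almost every graph needs
$\Omega(\log n)$ variables without counting \cite[Section~6]{PV}.

\section{Constructing an integral certificate}

In this section we turn Theorem~\ref{thm:structure} into a derivation. From now
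on $k=\kappa(G)$, and all derivations are integral.

\subsection{Derived rules}

Fix a set $Z\subseteq V$ and let $\operatorname{id}_Z=\{(z,z)\mid z\in Z\}$. For
$f\subseteq V\times V$, let $M_f$ be the product of the variables $x_{u,v}$ over
$(u,v)\in f\cup\operatorname{id}_Z$. Each of the following inferences has a
derivation of size $n^{O(1)}$.

\begin{itemize}
\item \emph{Weakening.} From $M_f$ derive $M_g$ for $g\supseteq f$. This is
multiplication by a monomial.

\item \emph{Branching.} Derive $M_f$ from the monomials $M_{f\cup\{(u,v)\}}$ for
a fixed $v$ and all $u$, or for a fixed $u$ and all $v$. In the first case we use
\[
M_f=\sum_ux_{u,v}M_f-M_f\operatorname{ColS}_v ,
\]
where $x_{u,v}M_f$ differs from $M_{f\cup\{(u,v)\}}$ by a multiple of
$\operatorname{Bin}_{u,v}$. The second case uses $\operatorname{RowS}_u$.

\item \emph{Conflict.} Derive $M_f$ if $f\cup\operatorname{id}_Z$ is not a
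partial automorphism. If it is not an injective function, then $M_f$ is a
multiple of a member of $\operatorname{RowNZ}$ or $\operatorname{ColNZ}$.
Otherwise it contains pairs $(u,v)$ and $(u',v')$ with $A_{u,u'}\ne A_{v,v'}$.
Modulo $\operatorname{Bin}$, $\operatorname{RowNZ}$ and $\operatorname{ColNZ}$,
the product $x_{u,v}x_{u',v'}\operatorname{Iso}_{u,v'}$ equals
$(A_{u,u'}-A_{v,v'})x_{u,v}x_{u',v'}$, and the coefficient is $\pm1$.
\end{itemize}

A set $\Gamma$ of partial automorphisms is \emph{certified} once $M_f$ has been
derived for every $f\subseteq V\times V$ with $|f|\le K$ and $f\notin\Gamma$.

\subsection{Certificate construction}

The following lemma takes the place of division by a difference of
cardinalities.

\begin{lemma}\label{lem:php}
Let $\Gamma$ be a certified $K$-system which fixes the vertices of $Z$ and is not
$k$-counting. Let $H$ over $\bar p$ and $H'$ over $\bar p'$ be conjugates of the
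frame from Theorem~\ref{thm:structure} with different clique numbers. Then
$M_{\bar p\mapsto\bar p'}$ has a further derivation of size $n^{O(m)}$.
\end{lemma}
\begin{proof}
Let $y_1,y_2,\dots$ and $y'_1,y'_2,\dots$ list maximum cliques of $H$ and $H'$,
and let $\omega$ be the smaller clique number. We have $\omega\ge K-3\ell$, since
otherwise a member of $\Gamma$ would carry an $(\omega+1)$-clique from one frame
to the other. Put $t_0=\omega-m-\lambda\ge0$. For $0\le t\le t_0$, let $f_t$
consist of the pairs of $\bar p\mapsto\bar p'$ and the pairs $(y_i,y'_i)$ with
$i\le t$. We derive $M_{f_t}$ by downward induction on $t$.

Call $g\supseteq f_0$ \emph{consistent} if, for all $(u,v),(u',v')\in g$, we have
$u\in V(H)$ exactly when $v\in V(H')$, and $uu'\in E(H)$ exactly when
$vv'\in E(H')$. An inconsistent $g$ has a subset of at most $3\ell+2$ pairs which
is not in $\Gamma$, so $M_g$ follows by weakening.

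To derive $M_{f_{t_0}}$, branch on the partners of the next $m+\lambda+1$
vertices of the larger clique. All $n^{m+\lambda+1}$ outcomes are inconsistent,
because the other frame has no clique of size $\omega+1$.

Now let $t<t_0$, and branch on the preimage $u$ of $y'_{t+1}$. If the outcome is
consistent, then $u$ is a vertex of $H$ adjacent to $y_1,\dots,y_t$. There are at
least $m+\lambda$ vertices $y_i$ with $i>t+1$. By (F2), some set $W$ of $m-1$ of
them consists of neighbors of $u$. Fix $w\in W$.

The $m$-clique $J=W\cup\{u\}$ is free over each entry of $\bar p$ and over each
of $y_1,\dots,y_t$, by (F1). It is also free over each vertex of $Z$, since
$\Gamma$ fixes these vertices. The system $\Delta_J$ is $k$-counting by
Theorem~\ref{thm:structure}. By Lemma~\ref{lem:local}(c) and the definition of
$\kappa(G)$, some automorphism of $G$ maps $w$ to $u$ and fixes $Z$, $\bar p$ and
$y_1,\dots,y_t$ pointwise. The same holds with $y_{t+1}$ in place of $u$. Hence
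an automorphism $a$ fixes all these vertices and maps $y_{t+1}$ to $u$.
Substitution by $a$ turns $M_{f_{t+1}}$ into $M_{f_t\cup\{(u,y'_{t+1})\}}$.

All premises of the branching rule are now available, and we obtain $M_{f_t}$.
There are at most $n$ induction steps, each of size $n^{O(1)}$.
\end{proof}

We now assemble the certificate. The first two operations in the proof follow
the passage from pebble games to resolution in \cite{TW}.

\begin{theorem}\label{thm:main}
Every graph $G$ on $n\ge2$ vertices has an integral certificate of size
\[
\exp\bigl(O\bigl((\kappa(G)+\log n)^2\log^6n\bigr)\bigr).
\]
\end{theorem}
\begin{proof}
Fix $Z\subseteq V$. We first derive $M_{\{(u,v)\}}$ for all $u$ and $v$ in
different orbits of the pointwise stabilizer of $Z$ in $\Aut(G)$.

Let $\Gamma$ initially consist of all $f$ with $|f|\le K$ for which
$f\cup\operatorname{id}_Z$ is a partial automorphism. The conflict rule certifies
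it. This set contains the identity maps on at most $K$ vertices, and it is closed
under inversion and under composition of maps with matching range and domain.
Each of the following operations preserves these properties and keeps $\Gamma$
certified.
\begin{enumerate}
\item Delete all members that have a restriction outside $\Gamma$. Their
monomials follow by weakening.
\item Delete all members $f$ with $|f|<K$ such that $f$ or $f^{-1}$ cannot be
extended within $\Gamma$ to some vertex. Their monomials follow by branching.
\item If neither operation deletes anything, then $\Gamma$ is a $K$-system fixing
the vertices of $Z$. If it is not $k$-counting, take the frame from
Theorem~\ref{thm:structure}, and delete all members that contain a map
$\bar p\mapsto\bar p'$ as in Lemma~\ref{lem:php}. Their monomials follow by that
lemma and weakening. By (F3), at least one member is deleted.
\end{enumerate}
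There are $n^{O(K)}$ members, and each is deleted at most once, so the process
stops after a derivation of size $n^{O(K)}$. The final $\Gamma$ is a certified
$k$-counting system fixing the vertices of $Z$. By the definition of
$\kappa(G)$, it contains $\{(u,v)\}$ only if $u$ and $v$ lie in the same orbit of
the stabilizer, as required.

Carry this out for $Z=\{0,\dots,i-1\}$ and every $i<n$, and let
$N_i=\prod_{z<i}x_{z,z}$. The monomial $N_n$ is
$\operatorname{ExIso}_{\mathrm{id}}$. Suppose that $N_{i+1}$ has been derived. If
an automorphism fixes $0,\dots,i-1$ and maps $i$ to $u$, then Substitution turns
$N_{i+1}$ into $N_ix_{u,i}$. For all other $u$, the monomial $N_ix_{u,i}$ was
derived above. Branching gives $N_i$, and we end with $N_0=1$. The total size is
$n^{O(K)}$, which is the stated bound.
\end{proof}

\begin{corollary}\label{cor:classes}
Let $G$ be a graph on $n\ge2$ vertices.
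\begin{itemize}
\item[(a)] If the unpruned search tree of $G$ has $L$ leaves, then $G$ has an
integral certificate of size $\exp(O(\log^2(nL)\log^6n))$. If $G$ is asymmetric,
this is the tree traversed by the algorithm of \cite{Drecun}, and the certificate
does not need the Substitution rule.
\item[(b)] If color refinement distinguishes $G$ from every non-isomorphic graph,
or if $G$ excludes a fixed minor, then $G$ has an integral certificate of size
$\exp(O(\log^8n))$. In the second case the constant depends on the minor.
\end{itemize}
\end{corollary}
\begin{proof}
Part (a) follows from Lemma~\ref{lem:tree} and Theorem~\ref{thm:main}. An
asymmetric graph admits no pruning, and all substitutions in our derivation are
then trivial.

If color refinement identifies $G$, then every equitable partition of $G$ is the
orbit partition of a subgroup of $\Aut(G)$ \cite{AKRV}. The vertex classes of a
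$2$-counting system form an equitable partition, so $\kappa(G)=2$. For each
excluded minor there is a constant $d$ such that $d$-variable counting logic
identifies all vertex-colored graphs in the class \cite{Grohe}. If $u\equiv v$ in
a $(d+1)$-counting system, individualize the vertices it fixes and mark either
$u$ or $v$. The two colored graphs are equivalent in that logic, hence
isomorphic. Thus $\kappa(G)\le d+1$.
\end{proof}

\section{Conclusions and further work}

We have shown that, up to a quasipolynomial increase in size, the certificates
of \cite{Drecun} for asymmetric graphs do not depend on the characteristic of the
field. More generally, every graph with polylogarithmic $\kappa(G)$ has a
certificate of quasipolynomial size that is valid over all fields, including
$\mathbb{F}_2$. For such graphs, the counts that cannot be avoided concern sets
with enough automorphisms for the Substitution rule to handle them. The bounds
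are asymptotic, and we do not claim that the construction is practical.

Two questions remain open. The first is the number of variables needed in
Corollary~\ref{cor:logic}, which for color refinement lies between
$\Omega(\log n)$ and $O(\log^7n)$ in the worst case. The second is whether every
\emph{pruned} search tree yields an integral certificate with quasipolynomial
overhead. A graph with many automorphisms may have a small pruned tree and large
$\kappa(G)$. Theorem~\ref{thm:structure} still applies to it for small $k$, but
the members of $\Delta_J$ then need not extend to automorphisms.

\appendix

\section{Proof of Lemma \ref{lem:joint}}\label{app:joint}

\begin{proof}
Call $(\bar p,J,a,b)$ \emph{bad} if $J$ is free over $\bar pa$ and over
$\bar pb$, but not over $\bar pab$. Its \emph{weight} is $|P||Q|$, where $P$ and
$Q$ are the types of $a$ and $b$ over $\bar pJ$. If the lemma fails, then a
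minimal subtuple of $z_1\dots z_r$ over which $J$ is not free gives a bad
quadruple with $|\bar p|\le r-2$.

We show that a bad quadruple with $|J|\ge4\lambda$ gives another one of at most
half the weight, in which $J$ has lost at most $2\lambda$ vertices and $\bar pJ$
has gained at most one. Since $m_0-4\lambda^2\ge4\lambda$, this step can be
performed $2\lambda$ times. The weight is then at most $n^2/2^{2\lambda}<1$, a
contradiction. Each step involves only three vertices besides $\bar pJ$, so the
bound on $N$ provides all the extensions used.

(1) \emph{Choosing the pair.} For vertices $u$ and $v$ such that $J$ is free over
$\bar pu$ and over $\bar pv$, put
\[
R(u,v)=S_{\bar pu}(v)=S_{\bar pv}(u).
\]
This is the smallest support of $\bar puv$. By Lemma~\ref{lem:support} it has
size less than $\lambda$, and it is nonempty exactly when $(\bar p,J,u,v)$ is
bad. Keeping $\bar p$ and $J$ fixed, choose a bad pair $a,b$ of minimum weight
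and, subject to this, with $|R(a,b)|$ as large as possible. We may assume that
$|P|\le|Q|$. Since $J$ is free over $\bar pa$ and over $\bar pb$, any map that
fixes $\bar p$ and induces an even permutation of $J$ sends $a$ into $P$ and $b$
into $Q$, if it is defined on them.

(2) \emph{A third vertex.} Choose an even permutation of $J$ that moves $R(a,b)$
to a disjoint set. It is induced by a map fixing $\bar pb$. Extend this map to
$a$, with image $c$. Then $c\in P$, and $R(c,b)$ is disjoint from $R(a,b)$ and
has the same size.

If the pair $a,c$ is bad, then its weight is $|P|^2\le|P||Q|$. By the choice of
$a$ and $b$, we have $|R(a,c)|\le|R(a,b)|$ in any case. So $R(a,c)$ cannot
contain both $R(a,b)$ and $R(c,b)$. Exchanging $a$ and $c$ if necessary, we may
assume that $R(a,b)\not\subseteq R(a,c)$.

(3) \emph{The new quadruple.} Put $T=R(a,c)\cup R(b,c)$. Then $|T|\le2\lambda$
and $R(a,b)\not\subseteq T$. The set $T$ supports $\bar pca$ and $\bar pcb$, but
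by Lemma~\ref{lem:support} it does not support $\bar pab$. Therefore
$(\bar pcT,\,J\setminus T,\,a,\,b)$ is bad.

The set $J$ is free over $\bar pc$ but not over $\bar pcb$. Hence there is a map
$g$, fixing $\bar pc$ and inducing an even permutation of $J$, such that $b$ and
$g(b)$ have different types over $\bar pcJ$. These types are disjoint subsets of
$Q$, so one of them has size at most $|Q|/2$. Extend $g$ to $a$. The types of $a$
and $g(a)$ over $\bar pcJ$ are subsets of $P$. Thus either the new quadruple or
its image under $g$ is a bad quadruple of weight at most $|P||Q|/2$.
\end{proof}

\end{document}
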